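\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\cC}{\mathcal C}
\newcommand{\MM}{\mathsf M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalised linear models with weak or missing singular values}
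\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator in a reduced-rank multivariate generalised linear model is known to be asymptotically normal when the coefficient matrix is fixed and has exactly the fitted rank. Its standardised squared error then has a $\chi^2_D$ limit, where $D$ is the number of free parameters. We allow any number of singular values to be weak or zero, and determine how far the limit can move. We bound its Wasserstein distance from $\chi^2_D$ by a function of the dimensions alone, for every information matrix. The bound is sharp up to an absolute constant whenever the fitted rank is at most half the larger dimension. For an overspecified rank, we show that the worst-case inflation of the extreme tail is exactly MacMahon's number of plane partitions in a box. We also give a finite-sample version for categorical responses, and settle a conjecture of Bura, Duarte, Forzani, Smucler and Sued on restricted M-estimators.
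\end{abstract}

\noindent{\it Keywords:} M-estimation; exponential family; rank restriction; weak identification; determinantal variety

\section{Introduction}

In the normal linear model $Y=BX+\epsilon$, with $k_1$ responses, $r$ predictors and error covariance $\Sigma$, the information about $\mathrm{vec}(B)$ is the Kronecker product $\E(XX^T)\otimes\Sigma^{-1}$. Maximising the likelihood subject to $\rank(B)\le d$ therefore amounts to truncating a singular value decomposition. This explicit solution underlies the distribution theory of Anderson (1951, 1999), the study of a wrongly specified rank by Anderson (2002), and the risk bounds of Bunea, She and Wegkamp (2011).

Yee and Hastie (2003) brought rank restrictions to multivariate generalised linear models. There the information need not have a product structure, and the estimator has no closed form. Bura, Duarte, Forzani, Smucler and Sued (2018) proved that it is asymptotically normal with covariance $\Pi J^{-1}$. Here $J$ is the information matrix, and $\Pi$ is the $J$-orthogonal projection onto the tangent space of the restricted model. In the metric $J$, the restriction thus lowers the asymptotic risk from the total number $N$ of parameters to
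\begin{equation}\label{abD}
D=N-ab,\qquad\text{where } a=\min(k_1,r)-d,\quad b=\max(k_1,r)-d .
\end{equation}
Their theorem requires a fixed coefficient matrix of rank exactly $d$. It does not apply if $d$ is too large, or if some singular values are comparable to the sampling error.

In such situations one expects the limit to be a projection of a normal vector onto a nonlinear set [Chernoff (1954), Geyer (1994), Drton (2009); see Concordet (2026) for rank transitions under semidefinite constraints]. That description depends on the whole of $J$ and does not say how much of the efficiency gain remains. Andrews and Mikusheva (2016) bound related statistics through curvature, which is unbounded near matrices of deficient rank. The closest risk bound is due to Law, Ritov, Zhang and Zhu (2021). For rank-constrained least squares with an arbitrary design, they obtain the order of the prediction risk up to a logarithmic factor. A bound on the order does not identify the leading term $D$ or the correction to it.

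Suppose that $w$ of the $d$ singular values are weak or zero, and put
\begin{equation}\label{kM}
\kappa_w=wa\sqrt{\frac{b+w}{a+w}},\qquad
\MM_w=\prod_{i=1}^a\prod_{j=1}^b\frac{w+i+j-1}{i+j-1}.
\end{equation}
The integer $\MM_w$ counts the plane partitions in an $a\times b\times w$ box. Our main theorem (a) gives the limit law of the estimator for every $w$; (b) places the limit of the standardised squared error within Wasserstein distance $C\kappa_w$ of $\chi^2_D$, for all $J$ and with $C$ absolute, and shows that this order is attained when $w\le b$; and (c) identifies $\MM_w$ as the exact worst-case factor by which overspecification inflates small tail probabilities. Since $\kappa_0=0$ and $\MM_0=1$, the limit theorem of Bura et al.\ (2018) is the case $w=0$. Part (a) uses classical methods, and the principal contributions are (b) and (c).

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The vector $G$ is standard normal in $\real^N$. The letters $c,C$ denote positive absolute constants that may change from line to line. The Wasserstein distance $\dist_1(U,V)$ is the infimum of $\E|U-V|$ over couplings of the two laws.

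\section{M-estimators}

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, let $\Xi\subset\real^N$ be open and convex, and let $m_\xi(z)$ be concave in $\xi$. Put $M_n(\xi)=n^{-1}\sum_i m_\xi(Z_i)$. As in Bura et al.\ (2018), a \emph{strong M-estimator} over a subset of $\Xi$ takes values in that subset and comes within $o_p(n^{-1})$ of the supremum of $M_n$ over it. All proofs are in Section~\ref{proofs}.

\subsection{Restricted M-estimators}

For a closed nonempty set $\cC$, let $\pi_\cC(z)$ be a measurable choice of a point of $\cC$ nearest to $z$. Write
\[
\Lambda_\cC(z)=\sup_{u\in\cC}\{2\ip zu-|u|^2\}=|z|^2-|z-\pi_\cC(z)|^2 .
\]
We write $\cC_n\to\cC$ if every point of $\cC$ is the limit of a sequence $u_n\in\cC_n$, and all accumulation points of sequences $u_n\in\cC_n$ lie in $\cC$. The first proposition combines the arguments of Geyer (1994) and Hjort and Pollard (2011).

\begin{proposition}\label{proj}
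Let $\zeta_n$ be random concave functions with $\zeta_n(0)=0$, defined on open convex sets $O_n$ that eventually contain any given ball. Suppose that, for each $u$,
\begin{equation}\label{laq}
\zeta_n(u)=\ip{\Delta_n}{u}-|u|^2/2+o_p(1),
\end{equation}
where $\Delta_n\Rightarrow\Delta$ and $\Delta$ has a density. Let $0\in\cC_n\subset O_n$ and $\cC_n\to\cC$. If $\widehat u_n\in\cC_n$ and $\zeta_n(\widehat u_n)\ge\sup_{\cC_n}\zeta_n-o_p(1)$, then
\[
\widehat u_n=\pi_\cC(\Delta_n)+o_p(1),\qquad
(\widehat u_n,2\zeta_n(\widehat u_n))\Rightarrow(\pi_\cC(\Delta),\Lambda_\cC(\Delta)).
\]
If $\cC_n$ is closed in $O_n$, the supremum is attained with probability tending to one.
\end{proposition}

Bura et al.\ (2018, Section 2.1) conjectured that the usual linear expansion of the unrestricted estimator implies, by itself, the projected expansion of the restricted one. For concave criteria this is true if the score has a nonsingular covariance. No domination condition is needed. [For convex restrictions, see also Brunel (2025).]

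\begin{proposition}\label{conj}
Assume that $m_\xi(Z)$ is integrable, and that $\xi\mapsto\E m_\xi(Z)$ has a second order Taylor expansion at its maximiser $\xi_0$, with negative definite Hessian $-J$. Assume that $m_\xi(Z)$ is almost surely differentiable at $\xi_0$, and that its gradient $\dot m(Z)$ has a finite nonsingular covariance. Put $I_n=n^{-1/2}\sum_iJ^{-1}\dot m(Z_i)$, and suppose that some strong M-estimator over $\Xi$ satisfies $\sqrt n(\widehat\xi_n-\xi_0)=I_n+o_p(1)$.

Let $\xi_0\in\Xi^\res\subset\Xi$, with $\Xi^\res$ a $C^1$ submanifold near $\xi_0$. Then every strong M-estimator over $\Xi^\res$ satisfies
\[
\sqrt n(\widehat\xi_n^\res-\xi_0)=\Pi I_n+o_p(1),
\]
where $\Pi$ is the $J$-orthogonal projection onto the tangent space at $\xi_0$.
\end{proposition}

\begin{remark}
Without the nonsingular covariance the conjecture is false. Let $Y\sim N(0,1)$, let $U$ have density $3u^2$ on $(0,1)$, and take
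\[
m_\xi=\xi_1Y-|\xi|^2/2-(|\xi_2|-U)_+/(3U^2),\qquad \xi\in\real^2 .
\]
Near $\xi_0=0$ we have $\E m_\xi=-\xi_1^2/2-\xi_2^2$, so $J=\mathrm{diag}(1,2)$. The unrestricted maximiser is $(\bar Y,0)=I_n/\sqrt n$ exactly. On the line $\xi_1=\xi_2$, the conjecture predicts the common value $\bar Y/3$. However, $\sqrt n\min_iU_i\to\infty$ in probability, so the maximiser is $\bar Y/2$ with probability tending to one.
\end{remark}

\subsection{Rank restrictions in an arbitrary metric}\label{ranksets}

\begin{definition}
Let $1\le a\le b$ and $w\ge0$. A \emph{rank set} of type $(a,b,w)$ is a set
\[
\cC=\{u\in\real^N:\rank(B_0+\Phi u)\le w\},
\]
where $\Phi:\real^N\to\real^{(a+w)\times(b+w)}$ is linear and onto, and $\rank(B_0)\le w$.
\end{definition}

A rank set is closed, contains the origin and has dimension $D=N-ab$. Invertible linear maps preserve its type. Euclidean results about all rank sets therefore hold in every inner product.

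For a $w$-dimensional subspace $s\subset\real^{a+w}$, let $L_s$ consist of those $u$ for which all columns of $\Phi u$ lie in $s$. Then $\dim L_s=D-wa$. Let $P_s$ be the orthogonal projection onto $L_s$. The idea of analysing rank-constrained estimators through this family of projections appears in Law et al.\ (2021).

\begin{condition}\label{noise}
Either $\Delta=G$, or $\Delta=\sum_{i=1}^nS_i$ for independent centred vectors $S_i$ with $\E\Delta\Delta^T=I$ and $\E\|\sum_iS_iS_i^T\|\le3$.
\end{condition}

\begin{proposition}\label{key}
Under Condition~\ref{noise}, for every type $(a,b,w)$ and every $\Phi$,
\[
\E\sup_{s,t}\big(|P_s\Delta|^2-|P_t\Delta|^2\big)\le C\kappa_w .
\]
\end{proposition}

For example, let $\mathbf X$ be a centred normal $k\times l$ matrix, $2\le k\le l$, with any nonsingular covariance. The case $w=1$ gives
\[
\E\sup_{x,y\ne0}\frac{x^T\mathbf Xy}{\mathrm{sd}(x^T\mathbf Xy)}\le\sqrt l+C\sqrt k .
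\]
This extends, up to the constant $C$, Gordon's bound $\sqrt l+\sqrt k$ for independent standard entries [Davidson and Szarek (2001)].

\section{Asymptotic theory for the reduced-rank maximum likelihood estimator}

\subsection{Multivariate generalised linear models}

We use the model of Bura et al.\ (2018). Given $X=x\in\real^p$, the response has density $\exp\{\eta_x^TT(y)-\psi(\eta_x)\}$ with respect to a fixed measure. The natural parameter space is $\real^{k_1}\times H_2$, with $H_2\subset\real^{k_2}$ open and convex. Splitting $x$ into $x_1\in\real^r$ and $x_2\in\real^{p-r}$,
\[
\eta_x=\begin{pmatrix}\overline\eta_1+\beta_1x_1+\beta_2x_2\\ \overline\eta_2\end{pmatrix}=F(x)\xi,
\qquad \xi=(\overline\eta_1,\beta_1,\beta_2,\overline\eta_2).
\]
After vectorisation, $\xi$ ranges over $\Xi=\real^{k_1(p+1)}\times H_2\subset\real^N$. The criterion is $m_\xi(x,y)=\eta_x^TT(y)-\psi(\eta_x)$, and the law of $X$ is fixed.

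\begin{condition}\label{info}
The information $J(\xi)=\E\{F(X)^T\nabla^2\psi(F(X)\xi)F(X)\}$ is finite near $\xi_0$ and continuous at $\xi_0$, and $J=J(\xi_0)$ is nonsingular.
\end{condition}

This condition holds in the setting of Bura et al.\ (2018), by dominated convergence. Their other moment conditions are not needed.

\subsection{Partial reduced-rank models with weak singular values}

Let $1\le d<\min(k_1,r)$, let $\Xi^\res=\{\xi\in\Xi:\rank(\beta_1)\le d\}$, and recall \eqref{abD} and \eqref{kM}. The points of rank exactly $d$ are dense in $\Xi^\res$. A strong M-estimator over those points is therefore also one over $\Xi^\res$.

The $n$th sample is drawn under $\xi_n\in\Xi^\res$, where $\xi_n\to\xi_0\in\Xi$. Let $U_n\Sigma_nV_n^T$ be a full singular value decomposition of the component $\beta_1$ of $\xi_n$, with singular values $\sigma_{n1}\ge\sigma_{n2}\ge\cdots$. We say that $(\xi_n)$ has \emph{$w$ weak singular values}, $0\le w\le d$, if $U_n\to U$, $V_n\to V$ and
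\[
\sqrt n\,\sigma_{ni}\to\infty\quad(i\le d-w),\qquad
\sqrt n\,\sigma_{n,d-w+i}\to h_i<\infty\quad(1\le i\le w).
\]
Every convergent sequence has a subsequence of this kind. A fixed parameter of rank $d-w$ corresponds to $h=0$.

Delete the first $d-w$ columns of $U$ and $V$ to obtain $U_*$ and $V_*$. Let $[v]$ denote the $\beta_1$ component of $v\in\real^N$, and put
\begin{equation}\label{limitset}
\Phi u=U_*^T[J^{-1/2}u]V_*,\qquad \cC=\{u:\rank(B_0+\Phi u)\le w\},
\end{equation}
where $B_0$ is rectangular diagonal with diagonal $(h_1,\dots,h_w,0,\dots,0)$. After transposing if $k_1>r$, this is a rank set of type $(a,b,w)$. Finally, define
\[
W_n=n(\widehat\xi^\res_n-\xi_n)^TJ(\widehat\xi^\res_n-\xi_n),\qquad
\Lambda_n=2n\{M_n(\widehat\xi^\res_n)-M_n(\xi_n)\}.
\]

\begin{theorem}\label{main}
Assume Condition~\ref{info}, and let $(\xi_n)$ have $w$ weak singular values.

\smallskip\noindent
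(a) With probability tending to one, the likelihood attains its maximum over $\Xi^\res$ at a point of rank $d$. Every strong M-estimator over $\Xi^\res$ satisfies
\[
\sqrt n\,J^{1/2}(\widehat\xi^\res_n-\xi_n)\Rightarrow\pi_\cC(G),\qquad
W_n\Rightarrow W=|\pi_\cC(G)|^2,\qquad \Lambda_n\Rightarrow\Lambda=\Lambda_\cC(G).
\]
The limit of $\sqrt n(\widehat\xi^\res_n-\xi_n)$ is normal if and only if $w=0$. It is then $N(0,\Pi J^{-1})$, where $\Pi$ is the $J$-orthogonal projection onto $\{v:U_*^T[v]V_*=0\}$.

\smallskip\noindent
(b) With an absolute constant $C$,
\begin{equation}\label{wass}
\dist_1(W,\chi^2_D)\le C\kappa_w,\qquad \dist_1(\Lambda,\chi^2_D)\le C\kappa_w .
\end{equation}
In particular, $|\E W-D|\le C\kappa_w$. Conversely, if $w\le b$, $h=0$ and $J=I$, as in the standardised normal linear model, then $\E W=\E\Lambda\ge D+c\kappa_w$.

\smallskip\noindent
(c) There is a constant $K$, depending only on $(N,a,b,w)$, such that for all $t\ge1$,
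\begin{equation}\label{tail}
\pr(\Lambda>t)\le(\MM_w+Kt^{-1/2})\times
\begin{cases}\pr(\chi^2_D>t)&\text{if }h=0,\\ \pr(\chi^2_{D+1}>t)&\text{for any }h.\end{cases}
\end{equation}
If $h=0$, then $W=\Lambda$ and the constant $\MM_w$ is exact. Namely, for $p=2r-1$ and $k_2=0$,
\begin{equation}\label{exact}
\lim_{t\to\infty}\ \sup\ \frac{\pr(W>t)}{\pr(\chi^2_D>t)}=\MM_w ,
\end{equation}
where the supremum is over all models of these dimensions and all fixed parameters of rank $d-w$ that satisfy Condition~\ref{info}. The limit is the same if only Poisson regressions are admitted.
\end{theorem}

\begin{remark}
Let $D_1=d(k_1+r-d)$ be the number of free parameters in $\beta_1$. The quantity $\kappa_w$ increases with $w$, and $\kappa_d/D_1$ lies between $a/(2\sqrt{k_1r})$ and $a/\sqrt{k_1r}$. Hence, if $d\le\max(k_1,r)/2$, the worst asymptotic risk over all information matrices and all signal strengths satisfies
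\[
c\,\frac{\min(k_1,r)-d}{\sqrt{k_1r}}\ \le\ \frac{\sup\E W-D}{D_1}\ \le\ C\,\frac{\min(k_1,r)-d}{\sqrt{k_1r}} .
\]
For $d=1$, the worst excess over $D$ has exact order $\sqrt{k_1r}$.
\end{remark}

\begin{remark}
The number $\MM_w$ is the algebraic degree of $\cC$, but (b) cannot be deduced from dimension and degree alone. A union of $\MM_w$ mutually orthogonal subspaces of dimension $D$ has excess risk of order $\sqrt{D\log\MM_w}$. For $d=w=1$ and $r\gg k_1$, this is at least of order $\sqrt{k_1r\log(r/k_1)}$, which exceeds $\kappa_1$ by an unbounded factor.
\end{remark}

\subsection{Growing dimensions}

The bound in (b) has a finite-sample counterpart. Condition on $x_1,\dots,x_n$, and suppose that $T(Y)$ is bounded, as it is for binary and multinomial responses. Assume that $J_n=\sum_iF(x_i)^T\nabla^2\psi(F(x_i)\xi_0)F(x_i)$ is nonsingular, and define the leverage
\[
\lambda=\sup_{i,y,y'}\big|J_n^{-1/2}F(x_i)^T\{T(y)-T(y')\}\big|^2 .
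\]

\begin{theorem}\label{finite}
For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, with the following property. Let $\xi_0\in\Xi^\res$ be the true parameter and let $\lambda D\le c_\alpha$. With probability at least $1-\alpha$, the likelihood attains its maximum over $\Xi^\res$, and every maximiser $\widehat\xi$ satisfies
\[
\big|(\widehat\xi-\xi_0)^TJ_n(\widehat\xi-\xi_0)-D\big|\le C_\alpha\big(\kappa_d+\sqrt D+D\sqrt{\lambda D}\big).
\]
The same bound holds with $2n\{M_n(\widehat\xi)-M_n(\xi_0)\}$ in place of the quadratic form.
\end{theorem}

The estimator here is neither penalised nor confined to a bounded set. The bound involves neither the singular values of the coefficient matrix nor the condition number of $J_n$.

\section{Application: the model for the workforce study}

Yee and Hastie (2003) and Bura et al.\ (2018) model marital status with $k_1=3$ logits, $r=12$ restricted predictors, two unrestricted predictors and $d=1$. Thus $N=45$, $a=2$, $b=11$ and $D=23$, while $\kappa_1=4$ and $\MM_1=\binom{13}{2}=78$.

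Consider the likelihood ratio confidence region with the $\chi^2_{23}$ critical value. If $\beta_1$ is fixed and nonzero, its limiting error probability is the nominal $\alpha$. If $\beta_1=0$, Theorem~\ref{main} bounds that probability by $\{78+o(1)\}\alpha$ as $\alpha\to0$, uniformly over the covariate distribution and the other parameters. For a standardised normal linear model of the same dimensions, the volume ratio in the proof of Lemma~\ref{tube} replaces $78$ by $\vol(S^2)\vol(S^{11})/\{2\vol(S^{13})\}=12$. By \eqref{exact}, that smaller constant is not valid for all generalised linear models with a $3\times12$ restricted matrix.

\section{Discussion}

For the risk, the normal linear model is already the worst case when $w\le b$, up to an absolute constant in the excess over $D$. For small error probabilities it is not. The worst case is then approached when the information is so unbalanced that the rank set breaks into $\MM_w$ linear spaces.

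Some questions remain open. We have not optimised the constants in \eqref{wass}, and we prove its sharpness only for $w\le b$. We do not know whether the extra degree of freedom in \eqref{tail} is needed when $h\neq0$. The leverage condition in Theorem~\ref{finite} is sufficient, and we do not claim that it is necessary.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{proj}]
Pointwise convergence in probability of concave functions is uniform on compact sets [Hjort and Pollard (2011)]. Applied to $\zeta_n(u)-\ip{\Delta_n}u$, this makes \eqref{laq} uniform on balls. Fix $\rho\ge4$. If $|\Delta_n|\le\rho/4$ and the remainder is at most one on the ball of radius $\rho$, then $\zeta_n\le-3$ on its boundary. By concavity the same holds outside the ball. Since $0\in\cC_n$, this proves the assertion on attainment and shows that $\widehat u_n=O_p(1)$. Points of $\cC_n$ at least as close to $\Delta_n$ as the origin have norm at most $2|\Delta_n|$. Hence uniformity also gives
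\[
|\Delta_n-\widehat u_n|^2\le\dist(\Delta_n,\cC_n)^2+o_p(1).
\]

Every point of $\cC$ nearest to $z$ is a subgradient at $z$ of the convex function $\Lambda_\cC/2$. The nearest point is therefore unique for almost all $z$. Take such a $z$ and let $z_n\to z$. If $u_n\in\cC_n$ and $|z_n-u_n|^2\le\dist(z_n,\cC_n)^2+o(1)$, then $(u_n)$ is bounded, and $\cC_n\to\cC$ makes each accumulation point a nearest point to $z$. Thus $u_n\to\pi_\cC(z)$, and likewise $\pi_\cC(z_n)\to\pi_\cC(z)$. Almost sure representations along subsequences complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{conj}]
After a linear change of parameter, $J=I$. Monotone convergence of difference quotients gives $\E\dot m(Z)=0$. Put $\Delta_n=I_n$ and write
\[
\zeta_n(u)=n\{M_n(\xi_0+u/\sqrt n)-M_n(\xi_0)\}=\ip{\Delta_n}u-Q_n(u).
\]
Then $Q_n$ is a sum of independent nonnegative convex functions, $Q_n(0)=0$, and $\E Q_n(u)\to|u|^2/2$. The values of a nonnegative convex function at the vertices of a cube bound it on that cube, and bound its Lipschitz constant on smaller cubes. So $(\Delta_n,Q_n)$ is tight for locally uniform convergence. Let $(\Delta,Q)$ be a subsequential limit. The vector $\Delta$ is normal and nondegenerate.

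We claim that $\Delta$ and $Q$ are independent. Fix $z$, finitely many $u_j$, and $t_j\ge0$. Let $A_n$ and $R_n\ge0$ be the contributions of $Z_1$ to $\ip z{\Delta_n}$ and to $\sum_jt_jQ_n(u_j)$. Then $\E R_n=O(1/n)$, and $\pr(|A_n|>\varepsilon)=o(1/n)$ for each $\varepsilon>0$. Expanding in $e^{iA_n}-1$ and $e^{-R_n}-1$,
\[
|\E e^{iA_n-R_n}-\E e^{iA_n}\,\E e^{-R_n}|\le\varepsilon\E R_n+2\pr(|A_n|>\varepsilon)+\E|A_n|\,\E R_n .
\]
The left side is therefore $o(1/n)$. On taking $n$th powers, the joint Fourier--Laplace transforms factorise in the limit, which proves the claim.

The assumed expansion of $\widehat\xi_n$ implies that $\Delta$ almost surely maximises $\ip\Delta u-Q(u)$. That is, $\Delta\in\partial Q(\Delta)$. By independence and Fubini's theorem, almost surely $\nabla Q(u)=u$ for almost every $u$. As $Q$ is locally Lipschitz and $Q(0)=0$, we obtain $Q(u)=|u|^2/2$. Hence \eqref{laq} holds. The sets $\sqrt n(\Xi^\res-\xi_0)$ converge to the tangent space, so Proposition~\ref{proj} applies.
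\end{proof}

Two entropy bounds are needed for Proposition~\ref{key}. We may assume $w\ge1$. From now on,
\[
k=a+w,\quad l=b+w,\quad v=\min(w,a),\quad m=vl,\quad q=v(k-v)=wa .
\]
Note that $\tau=m/q\ge1$ and $mq\le2\kappa_w^2$. Let $A:\real^{k\times l}\to\real^N$ be linear and injective. For a $v$-dimensional subspace $s\subset\real^k$, let $E_s$ be the image under $A$ of the matrices with columns in $s$. Let $H_s$ be the orthogonal projection onto $E_s$, which has dimension $m$.

The first lemma controls large scales without any factor involving a degree.

\begin{lemma}\label{packing}
Let $0<\delta^2\le2m$, and suppose that $B=(128m/\delta^2)^q<\exp(\delta^2/64)$. Any family of subspaces with $\|H_s-H_t\|_F\ge\delta$ for $s\neq t$ has at most $B$ members.
\end{lemma}

\begin{proof}
Put $j=\lfloor\delta^2/64\rfloor$. In the exterior power $\bigwedge^m\real^N$, let $\mathcal F_s$ be spanned by the products $x_1\wedge\dots\wedge x_m$ with at most $j$ factors outside $E_s$.

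\emph{The spaces $\mathcal F_s$ are nearly orthogonal.} Let $K_s=(I+H_s)/2$ and $H_s^\perp=I-H_s$. In an orthonormal basis adapted to $E_s$, one sees that $\mathcal F_s$ is spanned by eigenvectors of $\bigwedge^mK_s$ with eigenvalues at least $2^{-j}$. For unit vectors $x\in\mathcal F_s$ and $y\in\mathcal F_t$, it follows that
\[
|\ip xy|\le4^j\big\|{\textstyle\bigwedge^m}(K_sK_t)\big\|=4^j\prod_{i\le m}\sigma_i ,
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $K_sK_t$. For a unit vector $z$, the identity $z=K_tz+H_t^\perp z/2$ yields
\[
1-|K_sK_tz|^2=\tfrac34\big(|H_t^\perp z|^2+|H_s^\perp K_tz|^2\big)\ge\tfrac38\big(|H_t^\perp z|^2+|H_s^\perp z|^2\big).
\]
Sum this over the first $m$ right singular vectors, and let $Q$ project onto their span. If $\|H_s-H_t\|_F\ge\delta$, then
\[
\sum_{i\le m}(1-\sigma_i^2)\ge\tfrac3{16}\big(\|Q-H_t\|_F^2+\|Q-H_s\|_F^2\big)\ge\tfrac3{32}\delta^2 .
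\]
Since $\sigma\le\exp\{-(1-\sigma^2)/2\}$, we conclude that
\begin{equation}\label{orth}
|\ip xy|\le4^je^{-3\delta^2/64}\le e^{-\delta^2/64}.
\end{equation}

\emph{Each $\mathcal F_s$ contains a large part of one fixed space.} Let $\mathcal U$ be the span of the lines $\bigwedge^mE_t$ over all $v$-dimensional $t$. Fix $s$, and choose a basis $g_1,\dots,g_k$ of $\real^k$ whose first $v$ vectors span $s$. With $e_1,\dots,e_l$ the standard basis of $\real^l$, the vectors $f_{i\nu}=A(g_ie_\nu^T)$ are linearly independent. For $X\in\real^{(k-v)\times v}$ define
\[
\mathbf p(X)=\bigwedge_{\nu\le l}\ \bigwedge_{i\le v}\Big(f_{i\nu}+\sum_{i'\le k-v}X_{i'i}f_{v+i',\nu}\Big).
\]
The column spaces of the matrices $\binom{I_v}{X}$ are dense in the Grassmannian, so the values of $\mathbf p$ span $\mathcal U$. In terms of wedges of the $f_{i\nu}$, the nonzero coordinates of $\mathbf p$ are, up to sign, all products of $l$ maximal minors of $\binom{I_v}{X}$. By the formula of Hodge (1943) for the Hilbert function of the Grassmannian, these products span a space of dimension
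\[
\mathsf h(l)=\prod_{i\le v}\ \prod_{i'\le k-v}\frac{l+i+i'-1}{i+i'-1}.
\]
The values and the coordinates of a vector-valued function span spaces of equal dimension. Hence $\dim\mathcal U=\mathsf h(l)$.

Each coordinate of $\mathbf p$ is homogeneous in $X$. Its degree is the number of factors with $i>v$ in the corresponding wedge. The part of $\mathbf p$ of degree at most $j$ therefore takes values in $\mathcal F_s$. It also takes values in $\mathcal U$, being a linear combination of dilates of $\mathbf p$. One minor is constant and all have degree at most $v$. So the coordinates of this part include all products of $l'=\lfloor j/v\rfloor\le l$ minors, and $\dim(\mathcal U\cap\mathcal F_s)\ge\mathsf h(l')$. Since $l'+1\ge\delta^2/(64v)$,
\[
\frac{\dim\mathcal U}{\dim(\mathcal U\cap\mathcal F_s)}\le\Big(\frac{l+1}{l'+1}\Big)^q\le B .
\]

Suppose that the family contains $\lfloor B\rfloor+1$ members. By \eqref{orth}, any choice of one unit vector from each of the corresponding spaces $\mathcal U\cap\mathcal F_s$ has a strictly diagonally dominant Gram matrix. The sum of these spaces is thus direct. Its dimension exceeds $\dim\mathcal U$, a contradiction.
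\end{proof}

The second lemma controls small scales. It uses volumes of complex varieties, as did Demmel (1988), and avoids the ambient dimension that appears in the general covering bounds of Zhang and Kileel (2023). Write $\mathcal N(\mathcal Y,\rho)$ for the number of balls of radius $\rho$ needed to cover $\mathcal Y$.

\begin{lemma}\label{fine}
Fix $z\in\real^N$ and let $R=\sup_s|H_sz|$. Each of the sets $\mathcal Y=\{H_sz\}_s$ and $\mathcal Y=\{(H_s-H_t)^2z\}_{s,t}$ lies in the ball of radius $2R$ about the origin, and satisfies
\[
\log\mathcal N(\mathcal Y,\rho)\le Cq\{\log(2\tau)+\log(1+R/\rho)\},\qquad\rho>0 .
\]
\end{lemma}

\begin{proof}
The bound on the radius follows from $\|H_s-H_t\|\le1$. On the dense chart used above, $E_s$ has a basis matrix $U$ that is affine in $X$. Let $U'$ be the corresponding matrix for $E_t$. Then $H_sz=Uy_1$ and $(H_s-H_t)^2z=U(y_1-y_3)+U'(y_2-y_4)$, where $y\in\real^{4m}$ solves the nonsingular system
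\begin{equation}\label{system}
U^TUy_1=U^Tz,\quad U'^TU'y_2=U'^Tz,\quad U^TUy_3=U^TU'y_2,\quad U'^TU'y_4=U'^TUy_1 .
\end{equation}
In either case, $\mathcal Y$ lies in the Zariski closure $\mathcal V\subset\mathbb C^N$ of the image of a rational map of $x=(X,X')\in\mathbb C^{2q}$. We take this map to be defined where \eqref{system} is nonsingular. The variety $\mathcal V$ is irreducible, of some dimension $j\le2q$.

Restrict $x$ by $2q-j$ affine equations so that the map remains dominant, and hence is generically finite. A generic affine subspace of codimension $j$ meets $\mathcal V$ in $\deg\mathcal V$ points. Each of them comes from an isolated solution $(x,y)$ of \eqref{system} and the $2q$ added equations. All these equations have degree at most two in $x$ and at most one in $y$. The multihomogeneous B\'ezout bound for isolated solutions [Morgan and Sommese (1987)] gives
\[
\deg\mathcal V\le2^{2q}\binom{4m+2q}{2q}\le(C\tau)^{2q}.
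\]

Let $\omega$ be the volume of the unit ball of $\real^{2j}$. The $2j$-dimensional volume of $\mathcal V$ in a ball of radius $\rho$ is at most $(\deg\mathcal V)\omega\rho^{2j}$. By Lelong's inequality it is at least $\omega\rho^{2j}$ if the centre lies on $\mathcal V$ [see Chirka (1989) for both bounds]. Comparing disjoint balls of radius $\rho/2$ with one ball of radius $2R+\rho/2$, a $\rho$-separated subset of $\mathcal Y$ has at most $(\deg\mathcal V)(1+4R/\rho)^{4q}$ points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
If $w\le a$, let $A$ invert the restriction of $\Phi$ to $(\ker\Phi)^\perp$. Then $P_s-H_s$ is the projection onto $\ker\Phi$. If $w>a$, let $A$ be the adjoint of $\Phi$. Then $I-P_s=H_{s^\perp}$. In both cases it suffices to prove
\begin{equation}\label{goal}
\E\sup_s\big||H_s\Delta|^2-m\big|\le C\sqrt{mq}.
\end{equation}

We use decoupling followed by chaining, as in Krahmer, Mendelson and Rauhut (2014). Let $\Delta'$ be an independent copy of $\Delta$, and put $z=\Delta+\Delta'$. For a compact family $\mathcal T$ of symmetric matrices, Jensen's inequality gives
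\[
\E\sup_{\mathsf T\in\mathcal T}|\Delta^T\mathsf T\Delta-\tr\mathsf T|\le\E\sup_{\mathsf T\in\mathcal T}|\ip{\Delta-\Delta'}{\mathsf Tz}| .
\]
In the normal case, $\Delta-\Delta'$ is independent of $z$. In the other case, exchanging $S_i$ and $S_i'$ leaves $z$ unchanged. So $\Delta-\Delta'$ may be replaced by $\sum_i\varepsilon_i(S_i-S_i')$, with independent random signs. Given the $S_i,S_i'$, this vector is sub-Gaussian with variance proxy $\|\sum_i(S_i-S_i')(S_i-S_i')^T\|$, whose mean is at most $12$. Dudley's entropy bound [Vershynin (2018, Theorem 8.1.3)] and the Cauchy--Schwarz inequality give, in both cases,
\begin{equation}\label{dudley}
\E\sup_{\mathsf T\in\mathcal T}|\Delta^T\mathsf T\Delta-\tr\mathsf T|\le C\{\E\,\mathcal I(\mathcal Tz)^2\}^{1/2},\qquad
\mathcal I(\mathcal Y)=\sup_{y\in\mathcal Y}|y|+\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal Y,\rho)}\,d\rho .
\end{equation}

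Let $R=\sup_s|H_sz|$. For both sets in Lemma~\ref{fine}, $\mathcal I\le CR\sqrt{q\log(2\tau)}$. Applying \eqref{dudley} to $\{H_s\}$ yields
\[
\E R^2\le4m+C\{q\log(2\tau)\,\E R^2\}^{1/2}.
\]
Since $q\log(2\tau)\le m$, we get $\E R^2\le Cm$. The left side of \eqref{goal} is thus at most $C\sqrt{mq\log(2\tau)}$. This proves \eqref{goal} when $\tau$ is below an absolute constant. We may therefore assume that
\begin{equation}\label{taularge}
\log(128\tau^{1/3})<\tau^{2/3}/64 .
\end{equation}

Next apply \eqref{dudley} to $\{(H_s-H_t)^2\}$. The variable
\[
\Theta=\sup_{s,t}\big||(H_s-H_t)\Delta|^2-\|H_s-H_t\|_F^2\big|
\]
has $\E\Theta\le C\sqrt{mq\log(2\tau)}\le Cm\tau^{-1/3}$. Define $\Theta'$ from $\Delta'$ in the same way, so that
\[
|(H_s-H_t)z|\le2\|H_s-H_t\|_F+\sqrt\Theta+\sqrt{\Theta'} .
\]
Put $\rho_1=4\sqrt m\,\tau^{-1/6}+2\sqrt\Theta+2\sqrt{\Theta'}$. Then $\E\rho_1^2\le Cm\tau^{-1/3}$.

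For $\rho\ge\rho_1$, a Frobenius $\rho/4$-net of $\{H_s\}$ induces a $\rho$-net of $\mathcal Y=\{H_sz\}$. One point suffices if $\rho/4\ge\sqrt{2m}$. Otherwise Lemma~\ref{packing} applies with $\delta=\rho/4$, by \eqref{taularge}. Hence
\[
\int_{\rho_1}^\infty\sqrt{\log\mathcal N(\mathcal Y,\rho)}\,d\rho\le\int_0^{4\sqrt{2m}}\sqrt{q\log(2048m/\rho^2)}\,d\rho\le C\sqrt{mq}.
\]
By Lemma~\ref{fine}, the integral over $(0,\rho_1)$ is at most $C\sqrt q\,\{\rho_1\sqrt{\log(2\tau)}+\sqrt{R\rho_1}\}$. The second moment of this expression is at most $Cmq$. Thus $\E\,\mathcal I(\mathcal Y)^2\le Cmq$, and \eqref{dudley} gives \eqref{goal}.
\end{proof}

Lemmas~\ref{shift} and~\ref{tube} are needed for Theorem~\ref{main}. Given a rank set with $w\ge1$, choose $\mu$ with $\Phi\mu=B_0$ and $s_0$ with $\mu\in L_{s_0}$. Then $\cC=\bigcup_s(L_s-\mu)$. On $L_s-\mu$, the function $\ell(u)=2\ip\Delta u-|u|^2$ is maximised at
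\[
u_s=P_s\Delta+z_s,\qquad\text{where } z_s=-(I-P_s)\mu .
\]
Put $X_0=|P_{s_0}\Delta|^2=\ell(u_{s_0})$.

\begin{lemma}\label{shift}
Under Condition~\ref{noise}, there is a random variable $\Gamma\ge0$ with $\E\Gamma\le C\kappa_w$ such that:

(i) $\ip\Delta u^2\le(X_0+\Gamma)|u|^2$ for all $u\in\cC$, and $X_0\le\Lambda_\cC(\Delta)\le X_0+\Gamma$;

(ii) if $\varepsilon\ge0$ and $\ell(u_s)\ge X_0-\varepsilon$, then $\big||u_s|^2-X_0\big|\le5\Gamma+2\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Gamma=\Gamma_1+\Gamma_2$, where
\[
\Gamma_1=\sup_s\big||P_s\Delta|^2-X_0\big|,\qquad\Gamma_2=\sup_{s:\,z_s\ne0}\ip\Delta{z_s}^2/|z_s|^2 ,
\]
and an empty supremum is zero. Proposition~\ref{key} bounds $\E\Gamma_1$. To bound $\E\Gamma_2$, assume $\mu\ne0$ and put $\bar\mu=\mu/|\mu|$. For $\theta>0$, let $P_s^\theta$ project onto $\{I-(1-\theta)\bar\mu\bar\mu^T\}L_s$. Proposition~\ref{key} applies to this family too, and $P_{s_0}^\theta=P_{s_0}$. If $z_s\ne0$, then $I-\bar\mu\bar\mu^T$ is injective on $L_s$, so
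\[
P_s^\theta\to P_s+z_sz_s^T/|z_s|^2-\bar\mu\bar\mu^T\qquad(\theta\to0).
\]
Fatou's lemma gives $\E\Gamma_2\le C\kappa_w+\E\Gamma_1+1$. This suffices because $\kappa_w\ge1$.

Every $u\in\cC$ is an orthogonal sum $x+z_s$ with $x\in L_s$, so (i) follows from the Cauchy--Schwarz inequality. For (ii), note that
\[
X_0-\varepsilon\le\ell(u_s)\le X_0+\Gamma_1+2\sqrt{\Gamma_2}\,|z_s|-|z_s|^2\le X_0+2\Gamma-|z_s|^2/2 .
\]
Thus $|z_s|^2\le4\Gamma+2\varepsilon$. Now use $|u_s|^2=|P_s\Delta|^2+|z_s|^2$.
\end{proof}

The next lemma follows the method of Weyl (1939), which Lotz (2015) applied to real varieties. We need the exact leading constant, together with a remainder that is uniform over metrics.

\begin{lemma}\label{tube}
Let $\mathcal K$ be the set of real points of an irreducible algebraic cone in $\mathbb C^N$, of dimension $j\ge1$ and degree at most $\MM$. There is $K=K(\mathcal K)$ such that, for all invertible real matrices $A$ and all $t\ge1$,
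\[
\pr\{\Lambda_{A\mathcal K}(G)>t\}\le(\MM+Kt^{-1/2})\,\pr(\chi^2_j>t).
\]
\end{lemma}

\begin{proof}
Constants $K_1,K_2$ below do not depend on $A$. Partition $\mathcal K\setminus\{0\}$ into finitely many smooth semialgebraic manifolds invariant under positive scaling. Let $\mathcal M$ be the image under $A$ of one of them, of dimension $i\le j$. Call $\theta\in\mathcal M$ critical if $G-\theta$ is normal to $\mathcal M$ at $\theta$. Let $\mathsf n(E)$ be the expected number of critical points with $|\theta|\in E$. If $\Lambda_{A\mathcal K}(G)>t$, the nearest point of $A\mathcal K$ is critical on its piece and has norm above $\sqrt t$. It suffices to sum $\mathsf n((\sqrt t,\infty))$ over the pieces.

Apply the area formula to the map $(\theta,\nu)\mapsto\theta+\nu$ on the normal bundle, and write $\theta=\rho x$ with $|x|=1$. Since $x$ is tangent to $\mathcal M$, this gives
\begin{equation}\label{area}
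\mathsf n(E)=\int_E\int_{\mathcal M\cap S^{N-1}}\E_\nu\big|\det(I-\rho^{-1}\mathsf S_{x,\nu})\big|\,\frac{dx}{\vol(S^{i-1})}\,f_i(\rho)\,d\rho .
\end{equation}
Here $f_i$ is the $\chi_i$ density, $\nu$ is standard normal in the normal space at $x$, and $\mathsf S_{x,\nu}$ is the shape operator. By Sard's theorem the critical set is almost surely discrete. These sets form a semialgebraic family indexed by $(A,G)$, so their numbers of connected components are uniformly bounded [Bochnak, Coste and Roy (1998, Section 9.3)]. Hence $\mathsf n([1,2])\le K_1$.

The determinant in \eqref{area} is $g(1/\rho)$ for a polynomial $g$ of degree at most $i$ with $g(0)=1$. The expression $\|g\|_*=\int_1^2|g(1/\rho)|f_i(\rho)\,d\rho$ is a norm on polynomials of degree at most $i$. By equivalence of norms,
\[
1\le K_2\|g\|_*,\qquad |g(1/\rho)|\le1+K_2\|g\|_*/\rho\quad(\rho\ge1).
\]
Put $\gamma=\vol(\mathcal M\cap S^{N-1})/\vol(S^{i-1})$. Substitution in \eqref{area} yields
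\[
\gamma\le K_1K_2,\qquad \mathsf n((\sqrt t,\infty))\le(\gamma+K_1K_2t^{-1/2})\,\pr(\chi^2_i>t).
\]
Pieces with $i<j$ thus contribute $O(t^{-1/2})\,\pr(\chi^2_j>t)$. For the pieces with $i=j$, Crofton's formula identifies $2\sum\gamma$ with the expected number of their unit vectors in a uniformly random subspace of dimension $N-j+1$. Almost every such subspace meets the complex cone in at most $\MM$ lines. Hence $\sum\gamma\le\MM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Part (a).} Let $\zeta_n(u)=n\{M_n(\xi_n+n^{-1/2}J^{-1/2}u)-M_n(\xi_n)\}$ and $\Delta_n=\nabla\zeta_n(0)$. The matrices $\mathcal J_x(\xi)=F(x)^T\nabla^2\psi(F(x)\xi)F(x)$ are positive semidefinite and continuous in $\xi$. Their expected traces converge as $\xi\to\xi_0$. Generalised dominated convergence gives $\E\|\mathcal J_X(\xi)-\mathcal J_X(\xi_0)\|\to0$. Taylor's formula with integral remainder and the law of large numbers then give \eqref{laq}.

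The densities and score functions at $\xi_n$ converge pointwise to those at $\xi_0$. So the score of one observation converges in law. Its second moment $\tr J(\xi_n)$ also converges, and its squared norm is therefore uniformly integrable. Lindeberg's theorem gives $\Delta_n\Rightarrow G$.

Let $\cC_n=\sqrt nJ^{1/2}(\Xi^\res-\xi_n)$. Partition $B=U_n^T[J^{-1/2}u]V_n$ after the first $d-w$ rows and columns. Let $D_n$ and $B_{0n}$ be the corresponding diagonal blocks of $\sqrt n\Sigma_n$. For bounded $u$ and large $n$, we have $u\in\cC_n$ exactly when the Schur complement
\begin{equation}\label{schur}
B_{0n}+B_{22}-B_{21}(D_n+B_{11})^{-1}B_{12}
\end{equation}
has rank at most $w$. (The last term is absent if $w=d$.) This matrix tends to $B_0+\Phi u$ uniformly on bounded sets, so accumulation points of $\cC_n$ lie in $\cC$. Conversely, for $u\in\cC$, an $o(1)$ change in $B_{22}$ makes \eqref{schur} equal to $B_0+\Phi u$. Thus $\cC_n\to\cC$, and Proposition~\ref{proj} gives attainment and the three limits.

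Suppose that $B_0+\Phi\pi_\cC(G)$ has rank below $w$. Then $\cC$ contains the line through $\pi_\cC(G)$ in every direction $u$ with $\rank(\Phi u)\le1$. These directions span $\real^N$, so $G=\pi_\cC(G)\in\cC$, an event of probability zero. Having rank at least $w$ is an open condition. Hence, with probability tending to one, \eqref{schur} has rank $w$ at the maximiser, and the maximiser has rank $d$.

The law of $\pi_\cC(G)$ has support $\cC$, since $|\pi_\cC(z)-u|\le2|z-u|$ for $u\in\cC$. If $w\ge1$, then $\cC$ is a proper subset of $\real^N$ with affine hull $\real^N$, so it is not the support of a normal law. If $w=0$, then $\cC$ is a subspace and $J^{-1/2}\pi_\cC(G)$ has covariance $\Pi J^{-1}$.

\smallskip
For $w=0$ we have $W=\Lambda\sim\chi^2_D$, and (b) and (c) are immediate. Assume from now on that $w\ge1$. If $h=0$, then $\cC$ is a cone, so $G-\pi_\cC(G)\perp\pi_\cC(G)$ and $W=\Lambda$.

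\smallskip
\emph{Part (b).} Apply Lemma~\ref{shift} with $\Delta=G$ and $\varepsilon=0$. Both $W$ and $\Lambda$ are within $5\Gamma$ of $X_0\sim\chi^2_{D-wa}$. Adding an independent $\chi^2_{wa}$ variable to $X_0$ costs $wa\le\kappa_w$ in mean. This proves \eqref{wass}.

Now let $J=I$, $h=0$ and $w\le b$. The $k\times l$ matrix $G_0=\Phi G$ has independent standard normal entries. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $G_0G_0^T$. Then
\[
\E W-D=\E\sum_{i\le w}\lambda_i-(kl-ab).
\]
The function $f(G_0)=\frac12\sum_{i\le w}\lambda_i$ is convex, and its gradient is almost everywhere the truncated singular value decomposition. The divergence of that map is almost everywhere
\[
kl-ab+2\sum_{i\le w<j\le k}\frac{\lambda_j}{\lambda_i-\lambda_j}
\]
[Mukherjee, Chen, Wang and Zhu (2015)]. The distributional Laplacian of a convex function dominates its pointwise Laplacian. Gaussian integration by parts therefore bounds $\E\ip{G_0}{\nabla f}=\E\sum_{i\le w}\lambda_i$ below by the mean of this divergence. With $k'=w+\lceil a/2\rceil$, the Cauchy--Schwarz inequality gives
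\[
\E W-D\ge2\,\E\sum_{i\le w<j\le k'}\frac{\lambda_j}{\lambda_i-\lambda_j}\ge wa\,\frac{(\E\sqrt{\lambda_{k'}})^2}{\E(\lambda_1-\lambda_k)} .
\]
If $b=1$, then $a=w=1$ and the right side is a positive constant. If $b\ge2$, then $l-k'\ge b/3\ge l/6$. The smallest singular value of a standard normal $k'\times l$ matrix has mean at least $\sqrt l-\sqrt{k'}$ [Davidson and Szarek (2001, Theorem II.13)]. By interlacing, $\E\sqrt{\lambda_{k'}}\ge\sqrt l/12$. Proposition~\ref{key}, with type $(k-1,l-1,1)$, gives $\E(\lambda_1-\lambda_k)\le C\sqrt{kl}$. Hence $\E W-D\ge c\,wa\sqrt{l/k}=c\kappa_w$.

\smallskip
\emph{Part (c), upper bound.} The variety $\mathcal V_w$ of complex $k\times l$ matrices of rank at most $w$ is irreducible, of codimension $ab$ and degree $\MM_w$ [Harris (1992, Proposition 12.2 and Example 19.10)]. For $B_0\neq0$, the Zariski closure of $\mathcal V_w+\mathbb CB_0$ is the product of a line and the closure of a linear image of $\mathcal V_w$. It is therefore an irreducible cone, of dimension at most $\dim\mathcal V_w+1$ and degree at most $\MM_w$.

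So $\cC$ is contained in the real points of an irreducible cone of degree at most $\MM_w$. The dimension of this cone is $D$ if $B_0=0$, and at most $D+1$ otherwise. Up to a real linear isomorphism, the cone depends only on $(N,a,b,w)$ and $\rank(B_0)$. Applying Lemma~\ref{tube} to these finitely many cones proves \eqref{tail}.

\smallskip
\emph{Part (c), lower bound.} Draw a stratum $j$ uniformly from $\{1,\dots,r\}$ and an independent symmetric sign $\varsigma$. Let $x_1=\varsigma e_j$, and let $x_2$ consist of the indicators of strata $2,\dots,r$. Take $k_1$ conditionally independent Poisson responses. Their log-means are $\gamma_{ij}+\varsigma(\beta_1)_{ij}$, where $\gamma$ is a linear reparametrisation of $(\overline\eta_1,\beta_2)$. Condition~\ref{info} holds. The information is block diagonal, with one block for each pair $(\gamma_{ij},(\beta_1)_{ij})$. This block is $r^{-1}e^{\gamma_{ij}}I_2$ when $(\beta_1)_{ij}=0$.

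Let $\beta_1$ have $I_{d-w}$ in its upper left corner and zeros elsewhere. Given integers $\omega_{ij}$ and $\varepsilon>0$, we can choose $\gamma$ so that $\cC$ is, after an orthogonal map, $\real^{N-kl}$ times the real points of
\[
\mathcal V^\varepsilon=\{X\in\mathbb C^{k\times l}:\rank(\varepsilon^{-\omega_{ij}}X_{ij})\le w\}.
\]
The minors of order $w+1$ form a Gr\"obner basis of the ideal of $\mathcal V_w$, with squarefree initial monomials [Sturmfels (1990)]. The initial ideal thus defines a reduced union $\mathcal V^0$ of coordinate subspaces. Passing to an initial ideal preserves dimension and degree. So exactly $\MM_w$ components of $\mathcal V^0$ have dimension $kl-ab$.

For suitable $\omega_{ij}$, the varieties $\mathcal V^\varepsilon$ and $\mathcal V^0$ are the fibres of a flat family over the $\varepsilon$-line, defined over $\real$ [Eisenbud (1995, Proposition 15.16 and Theorem 15.17)]. A flat family is smooth at every smooth point of a fibre. By the implicit function theorem, a real point lying on exactly one component of $\mathcal V^0$ is a limit of real points of $\mathcal V^\varepsilon$ as $\varepsilon\downarrow0$. Such points are dense in the real part of each component. Fatou's lemma now gives
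\[
\liminf_{\varepsilon\downarrow0}\pr(\Lambda>t)\ge\pr\Big(\max_{i\le\MM_w}|Q_iG|^2>t\Big),
\]
where the $Q_i$ project onto distinct coordinate subspaces of dimension $D$.

For $i\ne j$, write $|Q_iG|^2=\Upsilon_0+\Upsilon_1$ and $|Q_jG|^2=\Upsilon_0+\Upsilon_2$. The $\Upsilon$'s are independent chi-square variables, and $\Upsilon_1$ has at least one degree of freedom. Condition on $\Upsilon_0+\Upsilon_1>t$ and let $t\to\infty$. The overshoot $\Upsilon_0+\Upsilon_1-t$ is tight, and the law of $\Upsilon_2$ is unchanged. Also $\Upsilon_1\to\infty$ in probability, because $\Upsilon_1/(\Upsilon_0+\Upsilon_1)$ is independent of the sum. Hence
\[
\pr(|Q_iG|^2>t,\ |Q_jG|^2>t)=o\{\pr(\chi^2_D>t)\}.
\]
By Bonferroni's inequality, the supremum in \eqref{exact} is at least $\MM_w-o(1)$. Together with \eqref{tail}, this proves \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
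Since $T$ is bounded, $\Xi=\real^N$. Put $S_i=J_n^{-1/2}F(x_i)^T\{T(Y_i)-\E T(Y_i)\}$ and $\Delta=\sum_iS_i$. Then $\E\Delta\Delta^T=I$ and $|S_i|^2\le\lambda$. The matrix Chernoff inequality [Tropp (2015, Theorem 5.1.1)] gives $\E\|\sum_iS_iS_i^T\|\le e-1+\lambda\log N$. As $D\ge a+b+1$, we have $N\le D^2$ and $\log N\le D$. So Condition~\ref{noise} holds if $c_\alpha\le1$.

In the coordinate $u=J_n^{1/2}(\xi-\xi_0)$, the restricted model is a rank set $\cC$ of type $(a,b,d)$. The log-likelihood ratio is $\zeta(u)=\ip\Delta u-Q(u)$, with $Q(u)=\sum_i\log\E e^{\ip u{S_i}}$. Exponential tilting by $u$ multiplies the law of $S_i$ by a density between $e^{-\sqrt\lambda|u|}$ and $e^{\sqrt\lambda|u|}$. A variance is a minimum of second moments, so the eigenvalues of $\nabla^2Q(u)$ lie between the same bounds. For $\sqrt\lambda|u|\le1/4$, integration gives
\begin{equation}\label{taylor}
|\nabla Q(u)-u|\le\sqrt\lambda|u|^2,\qquad\big|Q(u)-|u|^2/2\big|\le\sqrt\lambda|u|^3/3 .
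\end{equation}

The variable $X_0$ of Lemma~\ref{shift} has mean $D-da$. Its variance is at most $2D+\sum_i\E|P_{s_0}S_i|^4\le(2+\lambda)D$. Also $da\le\kappa_d\le D$. By the Markov and Chebyshev inequalities, there is an event of probability at least $1-\alpha$ on which
\[
\Gamma+|X_0-D|\le C_\alpha'(\kappa_d+\sqrt D),\qquad X_0+\Gamma\le\rho^2/16,\qquad\text{where }\rho=C_\alpha'\sqrt D .
\]
Work on this event, and choose $c_\alpha$ so that $\sqrt\lambda\rho\le1/4$. For $u\in\cC$ with $|u|\ge\rho$, convexity and \eqref{taylor} give $Q(u)\ge5\rho|u|/12$. Lemma~\ref{shift}(i) gives $\ip\Delta u\le\rho|u|/4$. Hence $\zeta(u)<0=\zeta(0)$. The maximum is therefore attained, and every maximiser $\widehat u$ has $|\widehat u|<\rho$.

Choose $s$ with $\widehat u\in L_s-\mu$. Optimality on this affine space gives $P_s\{\Delta-\nabla Q(\widehat u)\}=0$. By \eqref{taylor}, $|\widehat u-u_s|\le\sqrt\lambda\rho^2$. With $\varepsilon=\sqrt\lambda\rho^3$, it follows that $\big||\widehat u|^2-|u_s|^2\big|\le3\varepsilon$. Since $|u_{s_0}|\le\rho$, we also have
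\[
X_0+\Gamma\ge\ell(u_s)\ge\ell(\widehat u)\ge2\zeta(\widehat u)-\varepsilon\ge2\zeta(u_{s_0})-\varepsilon\ge X_0-2\varepsilon .
\]
Thus $|2\zeta(\widehat u)-X_0|\le\Gamma+\varepsilon$, and Lemma~\ref{shift}(ii) gives $\big||\widehat u|^2-X_0\big|\le5\Gamma+7\varepsilon$. Both assertions follow.
\end{proof}

\end{document}
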